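\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Hset}{\mathbb{H}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Label Complexity of Efficient\\ Coupled Nonlinear Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

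\begin{abstract}
Coupled nonlinear dimensionality reduction selects a mixture of $p$ kernels, its rank-$r$ kernel PCA projection and a linear predictor at the same time. The resulting problem is not convex, and the design of an efficient algorithm for it was left open. We determine how many labels such an algorithm needs, up to a constant in the exponent. Suppose that, on a convex set of mixtures, the Ky Fan $r$-norm of the kernel matrix is at most $\kappa$ times its eigengap. We give a polynomial-time algorithm that matches the best coupled hypothesis to relative accuracy $\e$ with $p^{O(\kappa+\sqrt{\kappa}\log(1/\e))}$ labels. Assuming the hardness of noisy XOR, we show that both terms of the exponent are necessary for every polynomial-time learner. In contrast, exhaustive search needs a number of labels that is linear in $p+r$ and logarithmic in $\kappa$. The algorithm rests on a result of independent interest: all the leading eigenspaces of a gapped linear family of matrices lie close to one subspace, of dimension polynomial in the number of parameters. We prove, with no hardness assumption, that the degree of this polynomial has the optimal order.
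\end{abstract}

\section{Introduction}

A dimensionality reduction method that is run without labels may discard the very directions that predict them. Many nonlinear methods can be written as kernel PCA (KPCA) for some kernel \citep{ham2004}, so a natural remedy is to let the labels choose the kernel. Algorithms that fit the reduction and the predictor together have been studied empirically, for example by \citet{gonen2014}. \citet{mohri2015} formalized the idea as \emph{coupled nonlinear dimensionality reduction}. A hypothesis mixes $p$ base kernels, projects onto the top $r$ principal components found on an unlabeled sample, and applies a linear function. They gave a Rademacher complexity bound in terms of a bound $\Lambda$ on the Ky Fan $r$-norm and of an eigengap. They then wrote training as a non-convex program and left its efficient solution open.

One efficient approach is to drop the projection and learn the kernel by convex optimization \citep{lanckriet2004,cortes2010}. Its guarantee, of order $\sqrt{(\log p)/m}$ for $m$ labels, does not improve as $\Lambda$ decreases, so the benefit expected of the projection is lost. How much of that benefit can an efficient algorithm keep?

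This paper answers the question when the mixtures range over a convex set on which the eigengap is at least $\Delta$. At a small constant relative accuracy, the worst-case number of labels is
\[
O\Big((p+r)\log\frac{2\Lambda}{\Delta}\Big)\ \text{ with unlimited time,}
\qquad
p^{\Theta(\Lambda/\Delta)}\ \text{ in polynomial time.}
\]
The first bound is a standard covering argument. The second is our main result. Its upper half is unconditional, and the running time is a fixed polynomial whatever the gap. Its lower half assumes that noisy XOR is hard, and applies to learners that may output any predictor. We also find the exact order of the exponent as a function of the accuracy.

The algorithm never searches over mixtures. It computes one KPCA embedding, multiplies it repeatedly by the base kernel matrices, and trains a linear model on the span of the results. We show that a number of rounds independent of $p$ and of the sample size captures the embedding of \emph{every} admissible mixture. If $\gamma$ is the gap divided by the largest eigenvalue, then $O(\sqrt{\log 2r}/\gamma)$ rounds suffice and $\Omega(1/\gamma)$ are needed.

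Approximating all the eigenvectors of a parametric family by one subspace is also the aim of reduced basis methods and of eigenvector continuation \citep{frame2018}. Analyticity gives fast convergence when the number of parameters is fixed \citep{ohlberger2016,srivastava2026}, but the dimensions obtained in this way are exponential in $p$. Bounds that avoid this require the influence of the parameters to decay \citep{cohen2016,grubisic2019}, which is not the case for a collection of comparable kernels. \citet{sarkar2021} count the $\binom{p+j}{j}$ vectors used by a continuation of order $j$, without bounding the required order in terms of the gap. We know of no earlier result that identifies the optimal exponent of $p$. The subspace that we use resembles those of multi-parameter moment matching \citep{daniel2004} and of reduced Krylov bases \citep{li2024} for linear systems. On the computational side, gaps between the sample sizes of efficient and inefficient methods are known for sparse PCA \citep{berthet2013}. Random XOR has served as evidence of hardness for tensor completion \citep{barak2016} and for learning halfspaces \citep{daniely2016}.

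Section~\ref{sec:scenario} defines the problem. Section~\ref{sec:upper} proves the approximation theorem and derives the learning guarantee from it. Section~\ref{sec:lower} gives the matching lower bounds, and Section~\ref{sec:discussion} discusses their consequences and limits. Section~\ref{sec:algorithm} states the algorithm in terms of kernel matrices.

\section{Learning scenario}
\label{sec:scenario}

The data consist of $m$ labeled points $S$ and $u$ unlabeled points $U=(x'_1,\dots,x'_u)$, all independent. The former have a distribution $\cD$ on $\cX\times\{-1,+1\}$ and the latter have its marginal. The learner knows $p\ge2$ positive semi-definite kernels $K_1,\dots,K_p$ with $K_k(x,x)\le1$ and separable reproducing spaces $\Hset_k$. The weights of the mixture $K_\mu=\sum_k\mu_kK_k$ range over a convex set $\cM\subseteq\{\mu\ge0:\|\mu\|_1\le1\}$, of which one point $\mu_0$ is known.

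Let $\Hset=\bigoplus_k\Hset_k$ and $\Phi(x)=(K_k(x,\cdot))_{k\le p}$. Let $M_\mu$ multiply the $k$th component of $\Hset$ by $\sqrt{\mu_k}$, so that $M_\mu\Phi$ is a feature map of $K_\mu$. Define
\[
Z\colon\Rset^u\to\Hset,\quad Zv=\frac1{\sqrt u}\sum_{i=1}^uv_i\Phi(x'_i),\qquad
C_U=ZZ^*,\qquad C_\cD=\E[\Phi(x)\otimes\Phi(x)].
\]
The normalized kernel matrices are $\bK_k=[K_k(x'_i,x'_j)/u]_{i,j}$ and $\bK_\mu=\sum_k\mu_k\bK_k=Z^*M_\mu^2Z$. The matrix $\bK_\mu$ and the covariance operator $M_\mu C_UM_\mu$ have the same non-zero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $P_\mu$ and $\Pi_\mu$, respectively, for the projections onto their top-$r$ eigenspaces. The coupled hypothesis set is
\begin{equation}
H=\big\{x\mapsto\langle w,\Pi_\mu M_\mu\Phi(x)\rangle:\ \|w\|\le1,\ \mu\in\cM\big\}.
\end{equation}
We study it under the condition that, for all $\mu\in\cM$,
\begin{equation}
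\label{eq:gap}
\lambda_1(\bK_\mu)\le\lambda,\qquad
\sum_{i=1}^r\lambda_i(\bK_\mu)\le\Lambda,\qquad
\lambda_r(\bK_\mu)-\lambda_{r+1}(\bK_\mu)\ge\Delta,
\end{equation}
where $0<\Delta\le\lambda\le\Lambda$ are given. Either of the first two constraints can be made redundant, by taking $\lambda=\Lambda$ or $\Lambda=r\lambda$. We set
\[
\gamma=\Delta/\lambda,\qquad\kappa=\Lambda/\Delta,
\]
and note that $1\le1/\gamma\le\kappa$ and $r\le\kappa$.

This setting differs from the analysis of \citet{mohri2015} in two ways. They replace $M_\mu C_UM_\mu$ with the sum of the covariance operators of the kernels $\mu_kK_k$. Under their linear independence assumption, this sum is the block-diagonal part of $M_\mu C_UM_\mu$. We keep all the blocks, as KPCA does. Also, their eigengap is that of the base kernels, while ours is that of the mixture. We return to the block-diagonal model in Section~\ref{sec:discussion}.

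We measure performance by the hinge risk $R(f)=\E[(\rho-yf(x))_+]$ at a given margin $\rho>0$. The upper bounds hold for any convex $1$-Lipschitz loss. Every $h\in H$ has root mean square at most $\sqrt\lambda$ on $U$, so $\sqrt\lambda$ is the natural unit of excess risk.

\paragraph{Definition 1. Accurate learner}
Let $\e\in(0,1)$. A learner that outputs a function $\widehat f$, not necessarily in $H$, is \emph{$\e$-accurate} if there is probability at most $1/3$ that \eqref{eq:gap} holds and
\[
R(\widehat f\,)>\inf_{h\in H}R(h)+\e\sqrt\lambda .
\]

In this unit, the bound of \citet{cortes2010} for learning kernels without projection requires about $(\log p)/(\e^2\lambda)$ labels. We look for bounds that do not grow as $\lambda\to0$.

Throughout, $\|\cdot\|$ is the operator norm when applied to an operator, and $O(\cdot)$ hides universal constants. Since $\|\Phi(x)\|^2\le p$, Chebyshev's inequality for the Hilbert--Schmidt norm shows that, with probability at least $1-\delta$,
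\begin{equation}
\label{eq:conc}
\|C_\cD-C_U\|\le p/\sqrt{\delta u}.
\end{equation}

\section{Generalization bound}
\label{sec:upper}

We first show that all the embeddings $\ran P_\mu$ lie close to one subspace, and then turn this into a learning guarantee. Define subspaces of $\Rset^u$ by
\begin{equation}
\label{eq:krylov}
V_0=\ran P_{\mu_0},\qquad V_{j+1}=V_j+\bK_1V_j+\dots+\bK_pV_j .
\end{equation}
The space $V_j$ is spanned by products of at most $j$ matrices applied to $V_0$, so $\dim V_j\le2rp^j$. Let $E_j$ be the orthogonal projection onto $V_j$, and let
\[
d_j(\mu)=\|(I-E_j)P_\mu\|
\]
be the largest distance from $V_j$ to a unit vector of $\ran P_\mu$. Condition \eqref{eq:gap} is assumed in the next four statements.

We need two known facts, which are proved in Appendix~\ref{app:lemmas} in the form used here. The first is the Chebyshev estimate behind the block Lanczos method \citep{saad1980}. The second bounds the length of an eigenpath. Its square-root estimate is due to \citet{chiang2014} for $r=1$; see \citet{han2026} for subspaces.

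\begin{lemma}
\label{lem:cheb}
If $\mu\in\cM$ and $d_j(\mu)\le1/2$, then $d_{j+\ell}(\mu)\le2e^{-\ell\sqrt\gamma}$ for all $\ell\ge0$.
\end{lemma}

\begin{lemma}
\label{lem:path}
Let $\mu,\mu'\in\cM$, and let $P_t$ be the top-$r$ projection of $(1-t)\bK_{\mu'}+t\bK_\mu$. Then $P_t$ is smooth on $[0,1]$, and
\[
\|\dot P_t\|\le\frac{\|\bK_\mu-\bK_{\mu'}\|}{\Delta}\le\frac1\gamma,
\qquad
\int_0^1\|\dot P_t\|\,dt\le\sqrt\kappa .
\]
\end{lemma}

These lemmas let us follow the segment from $\mu_0$ to $\mu$ in short steps and filter after each one, as is done in quantum algorithms for eigenpath traversal \citep{boixo2010,lin2020}. This gives the right bound in terms of $\kappa$. However, $\kappa$ can be as large as $r/\gamma$, and the depth obtained is then of order $\min\{\sqrt r,\gamma^{-1/2}\}/\gamma$. The next lemma reduces $\sqrt r$ to $\sqrt{\log 2r}$.

\begin{lemma}
\label{lem:tail}
For all $\mu\in\cM$, $j\ge0$ and $0<\theta\le\sqrt{\gamma/8}$,
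\[
d_j(\mu)^2\le9r\exp\big(64\theta^2/\gamma^2-2\theta j\big).
\]
\end{lemma}

The proof weights each vector exponentially in its depth, in the spirit of \citet{combes1973}. The weighted mass of the eigenspace is essentially a partial derivative of a convex function of two variables. This function is almost affine in one of them, and convexity then prevents the derivative from changing much.

\begin{proof}
Rescale so that $\lambda=1$ and $\Delta=\gamma$. Let $A_t=(1-t)\bK_{\mu_0}+t\bK_\mu$, with top-$r$ projection $P_t$, and let $B=A_1-A_0$. Then $0\preceq A_t\preceq I$ and $\|B\|\le1$.

Let $N$ be the operator equal to $i$ on $V_i\ominus V_{i-1}$ for $0\le i\le j$, with $V_{-1}=\{0\}$, and equal to $j+1$ on $V_j^\perp$. Since $A_t$ is symmetric and $A_tV_i\subseteq V_{i+1}$, it is block tridiagonal with respect to the eigenspaces of $N$. Put
\[
Q=e^{\theta N},\qquad\Psi(t)=\tr(Q^2P_t).
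\]
Then $\Psi(0)=r$ and $d_j(\mu)^2\le\tr((I-E_j)P_1)\le e^{-2\theta j}\Psi(1)$. It therefore suffices to bound $\Psi(1)$.

\emph{Step 1: a convex function.} Let $F(t,z)$ be the sum of the positive eigenvalues of $Q(A_t-zI)Q$, that is,
\[
F(t,z)=\max_{0\preceq\Gamma\preceq I}\tr\big(\Gamma\,Q(A_t-zI)Q\big).
\]
As a maximum of affine functions, $F$ is jointly convex. When $\lambda_{r+1}(A_t)<z<\lambda_r(A_t)$, the matrix $Q(A_t-zI)Q$ is invertible, so $F$ is smooth. There $F_t=\tr(\Gamma QBQ)$ and $F_z=-\tr(\Gamma Q^2)$, where $\Gamma$ is the maximizer. In particular,
\begin{equation}
\label{eq:Ft}
|F_t|\le-F_z .
\end{equation}

\emph{Step 2: $F$ is almost affine across the gap.} For $\lambda_{r+1}(A_t)\le z\le\lambda_r(A_t)$, let $G(t,z)=\tr(Q^2P_t(A_t-zI))$. This function is affine in $z$, with slope $-\Psi(t)$. We claim that
\begin{equation}
\label{eq:affine}
G-\theta^2\Psi\le F\le G .
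\end{equation}
The upper bound holds because $P_t(A_t-zI)$ is positive semi-definite and dominates $A_t-zI$. For the lower bound, take $\Gamma=P_t$. Since $P_t$ commutes with $A_t$,
\[
G-F\le\tr\Big(P_t\big(\tfrac12Q^2A_t+\tfrac12A_tQ^2-QA_tQ\big)\Big)
=(\cosh\theta-1)\tr(P_tQA_t^\circ Q).
\]
Here $A_t^\circ=\frac12(A_t-(-1)^NA_t(-1)^N)$ is the off-diagonal part of $A_t$. The equality is checked block by block, and is a form of the IMS localization formula \citep{cycon1987}. As $A_t^\circ\preceq I$ and $\cosh\theta-1\le\theta^2$, the claim follows.

Let $z_t$ be the midpoint of the gap of $A_t$. By Weyl's inequality it is $1$-Lipschitz in $t$. On the interval $|z-z_t|\le\gamma/2$, the convex function $z\mapsto F-G$ takes its values in $[-\theta^2\Psi,0]$. Comparing its derivative with difference quotients over a distance $\gamma/4$ gives
\begin{equation}
\label{eq:Fz}
|F_z+\Psi|\le\frac{4\theta^2}{\gamma}\Psi\le\frac\Psi2
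\qquad\text{for }|z-z_t|\le\frac\gamma4 .
\end{equation}

\emph{Step 3: integrating the Hessian.} Write $\langle\cdot\rangle$ for the average over $z\in[z_t-\gamma/4,z_t+\gamma/4]$. Define the Lipschitz functions $\psi(t)=-\langle F_z\rangle$ and $g(t)=\langle F_t\rangle$, and let $T=32\theta^2/\gamma^2$. By \eqref{eq:Ft} and \eqref{eq:Fz},
\[
|g|\le\psi,\qquad
\frac\Psi2\le\psi\le\frac{3\Psi}2,\qquad
\langle F_{zz}\rangle\le\frac2\gamma\cdot\frac{8\theta^2\Psi}{\gamma}\le T\psi .
\]
The averaged Hessian $\mathsf H=\langle\nabla^2F\rangle$ is positive semi-definite. With $a=(1,\dot z_t)$ and $b=(0,1)$, the chain rule gives, for almost every $t$,
\[
a^\top\mathsf Hb=-\dot\psi,\qquad
a^\top\mathsf Ha=\dot g-\dot z_t\dot\psi\le\dot g+|\dot\psi|,\qquad
b^\top\mathsf Hb\le T\psi .
\]
By the Cauchy--Schwarz inequality, $\dot\psi^2\le T\psi(\dot g+|\dot\psi|)$. Let $J=\int_0^1|\dot\psi|/\psi$. Integration by parts and $|g|\le\psi$ show that
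\[
\int_0^1\frac{\dot g}\psi=\Big[\frac g\psi\Big]_0^1+\int_0^1\frac{g\dot\psi}{\psi^2}\le2+J .
\]
Hence $J^2\le\int_0^1(\dot\psi/\psi)^2\le2T(1+J)$, which forces $J\le1+2T$. We conclude that
\[
\Psi(1)\le2\psi(1)\le2e^J\psi(0)\le3e^{1+2T}r\le9re^{64\theta^2/\gamma^2}. \qedhere
\]
\end{proof}

The three lemmas combine into the approximation theorem. Define
\begin{equation}
\label{eq:D}
D_0=\min\bigg\{\sqrt{\frac\kappa\gamma},\ \frac{\sqrt{\log2r}}{\gamma},\ \frac1{\gamma^{3/2}}\bigg\},
\qquad
D(\e)=D_0+\frac{\log(1/\e)}{\sqrt\gamma}.
\end{equation}
Note that $D_0\ge\sqrt{\log2}/\gamma$ and $D(\e)\le\kappa+\sqrt\kappa\log(1/\e)$.

\begin{theorem}
\label{thm:width}
For every $\e\in(0,1)$ there is a depth $j=O(D(\e))$ such that $d_j(\mu)\le\e$ for all $\mu\in\cM$. The space $V_j$ has dimension at most $rp^{O(D(\e))}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cheb}, it suffices to reach $d_j(\mu)\le1/2$ with $j=O(D_0)$.

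Using Lemma~\ref{lem:path}, cut the segment from $\mu_0$ to $\mu$ into at most $\lceil4\min\{\sqrt\kappa,1/\gamma\}\rceil$ pieces, over each of which the projection moves by at most $1/4$. If $d_j\le1/4$ at the start of a piece, then $d_j\le1/2$ at its end. Lemma~\ref{lem:cheb} with $\ell=\lceil3/\sqrt\gamma\rceil$ then gives $d_{j+\ell}\le1/4$ at its end. Since $d_0(\mu_0)=0$, induction yields the first and third terms of $D_0$.

The second term can be the minimum only if $\log2r\le1/\gamma$. In that case $\theta=\gamma\sqrt{\log2r}/3$ is allowed in Lemma~\ref{lem:tail}, which gives $d_j(\mu)^2\le9r(2r)^{8}e^{-2\theta j}$. This is at most $1/4$ for $j\ge21\sqrt{\log2r}/\gamma$.
\end{proof}

Nothing about kernels was used so far. Theorem~\ref{thm:width} holds for any linear family of symmetric matrices that are positive semi-definite and satisfy \eqref{eq:gap} on a convex set. We now pass from the sample $U$ to new points.

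\begin{theorem}
\label{thm:learn}
There is a learner, running in time polynomial in $p$, $u$ and $m$, that is $\e$-accurate whenever
\[
u\ge6p^2/\lambda^2\qquad\text{and}\qquad m\ge r\,p^{c_1D(\e)},
\]
where $c_1$ is a universal constant.
\end{theorem}

\begin{proof}
By \eqref{eq:conc}, $\|C_\cD-C_U\|\le\lambda$ with probability at least $5/6$. Fix a sample $U$ for which this and \eqref{eq:gap} hold. Give $\Hset$ the Hilbert norm $\|b\|_*^2=\langle b,C_Ub\rangle+\lambda\|b\|^2$, which the learner can compute. For all $b,w\in\Hset$ and $\mu\in\cM$,
\begin{equation}
\label{eq:star}
\E\big[\langle b,\Phi(x)\rangle^2\big]\le\|b\|_*^2,\qquad
\|M_\mu w\|_*^2\le2\lambda\|w\|^2 .
\end{equation}
Take the depth $j$ of Theorem~\ref{thm:width} for the accuracy $\e\sqrt\gamma/3$. Since $\gamma^{-1/2}\log(3/\sqrt\gamma)=O(D_0)$, we still have $j=O(D(\e))$. Let $Z_k$ be the $k$th component of $Z$, viewed as a map into $\Hset$, and set
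\[
\Fset=Z_1V_j+\dots+Z_pV_j,\qquad
\cB=\{b\in\Fset:\|b\|_*\le\sqrt{2\lambda}\}.
\]
We identify $b\in\Hset$ with the function $x\mapsto\langle b,\Phi(x)\rangle$.

Any $h\in H$ equals $M_\mu w$ for some $\mu\in\cM$ and $w\in\ran\Pi_\mu$ with $\|w\|\le1$. By the singular value decomposition of $M_\mu Z$, we can write $w=M_\mu Zv$ with $v\in\ran P_\mu$ and $\|v\|\le\lambda_r(\bK_\mu)^{-1/2}\le\Delta^{-1/2}$. Let $w'=M_\mu ZE_jv$. Then
\[
M_\mu w'=\sum_k\mu_kZ_kE_jv\in\Fset,
\qquad
\|w-w'\|\le\sqrt{\lambda/\Delta}\;d_j(\mu)\le\e/3 .
\]
By \eqref{eq:star}, the $*$-orthogonal projection of $M_\mu w$ onto $\Fset$ lies in $\cB$, and its $L_2(\cD)$ distance to $h$ is at most $\sqrt{2\lambda}\,\e/3$. The loss is $1$-Lipschitz, so
\[
\min_\cB R\le\inf_HR+\e\sqrt\lambda/2 .
\]

In a $*$-orthonormal basis of $\Fset$, the set $\cB$ is a Euclidean ball of radius $\sqrt{2\lambda}$. By \eqref{eq:star}, the stochastic subgradients of $R$ in these coordinates have second moment at most $\dim\Fset$. Under these two conditions, the average of $m$ iterates of projected stochastic subgradient descent satisfies
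\[
\E_S\big[R(\widehat f\,)\big]-\min_\cB R\le\sqrt{2\lambda\dim\Fset/m}
\]
\citep{nemirovski2009}. If $m\ge288\dim\Fset/\e^2$, Markov's inequality gives $R(\widehat f\,)\le\min_\cB R+\e\sqrt\lambda/2$ with probability at least $5/6$. Finally, $\dim\Fset\le2rp^{j+1}$ and $288/\e^2\le p^{O(D(\e))}$. The running time is counted in Section~\ref{sec:algorithm}.
\end{proof}

For comparison, exhaustive search needs far fewer labels. The following standard bound is proved in Appendix~\ref{app:net}.

\begin{proposition}
\label{prop:net}
With no limit on the running time, there is a learner that is $\e$-accurate whenever $u\ge c_2p^2/(\e^4\lambda^2)$ and $m\ge c_2\,\e^{-2}(p+r)\log\frac2{\gamma\e}$, where $c_2$ is a universal constant.
\end{proposition}

\section{Lower bounds}
\label{sec:lower}

We now show that the exponent of Section~\ref{sec:upper} is necessary, first for any subspace and then for any efficient learner. Fix $r$, $\gamma$ and $\e$, and let
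\[
D_*=\frac1\gamma+\frac{\log(1/\e)}{\sqrt\gamma}.
\]
We take $p=2n$ and let $n\to\infty$; the symbol $o(\cdot)$ refers to this limit. The kernels are indexed by the pairs $(i,\sigma)\in[n]\times\{\pm1\}$, and $\cM$ is a cube around the uniform mixture:
\begin{equation}
\label{eq:cube}
\mu(s)_{i\sigma}=\frac{1+\sigma s_i/2}{p},\qquad s\in[-1,1]^n .
\end{equation}
Thus $\sum_\sigma\mu_{i\sigma}=1/n$ and $\sum_\sigma\sigma\mu_{i\sigma}=s_i/(2n)$. Write $\hat s=s/\sqrt n$. The following lemma builds a family that is gapped on the whole cube, although its top eigenvector has substantial weight on monomials of high degree in $s$.

\begin{lemma}
\label{lem:family}
There are universal constants $\gamma_0,\e_0,c>0$ with the following property. For all $\gamma\le\gamma_0$ and $\e\le\e_0$, there exist an integer $q\ge\max\{4,cD_*\}$, a finite set $\Omega$ whose elements have integer lengths $|\omega|\ge0$, one of them zero, a unit vector $(a_\omega)_{\omega\in\Omega}$ with positive entries, and a number $\lambda_*\in[3,5]$, such that:
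\begin{enumerate}
\item[(a)] The set $\Omega'=\{\omega:q-\sqrt q\le|\omega|\le q\}$ satisfies $a:=(\sum_{\omega\in\Omega'}a_\omega^2)^{1/2}\ge100\e$.
\item[(b)] For every $n$ there are matrices $A_{i\sigma}\succeq0$ on $\bigoplus_{\omega}(\Rset^n)^{\otimes|\omega|}$ such that $A(s)=\sum\mu(s)_{i\sigma}A_{i\sigma}$ has $\lambda_1\le5$ and $\lambda_1-\lambda_2\ge12\gamma$ for all $s\in[-1,1]^n$.
\item[(c)] For $s\in\{\pm1\}^n$, the top eigenvalue of $A(s)$ is $\lambda_*$, with eigenvector $v_s=\bigoplus_\omega a_\omega\hat s^{\otimes|\omega|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use one construction for each term of $D_*$.

\emph{Case 1: $\log(1/\e)\le\gamma^{-1/2}$.} On $\Rset e_0\oplus\Rset^n$, let $B_{i\sigma}=bb^\top$ with $b=2e_0+\sigma\sqrt n\,e_i$. Then
\[
\sum_{i,\sigma}\mu(s)_{i\sigma}B_{i\sigma}=\begin{pmatrix}4&\hat s^\top\\ \hat s&I_n\end{pmatrix}.
\]
The top eigenvalue of this matrix lies in $[4,5]$, and the second is at most $1$ by interlacing. When $\|\hat s\|=1$, the top eigenvalue is a constant $\lambda_*$ and its unit eigenvector is $\alpha e_0+\beta\hat s$, for constants $\alpha,\beta>0$.

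Let $L=\lfloor1/(4\gamma)\rfloor$. On the $L$th tensor power of the space, let $A_{i\sigma}$ be the average of the $L$ operators that apply $B_{i\sigma}$ to one factor. The eigenvalues of $A(s)$ are the averages of $L$ eigenvalues of the matrix above. Its gap is therefore at least $3/L\ge12\gamma$, which proves (b).

Expanding $(\alpha e_0+\beta\hat s)^{\otimes L}$ gives (c), with $\Omega$ the set of subsets of $[L]$ and $a_\omega=\alpha^{L-|\omega|}\beta^{|\omega|}$. Under the weights $a_\omega^2$, the length $|\omega|$ is binomial with mean $\beta^2L$ and a smaller variance. Take $q=\lfloor\beta^2L\rfloor$. By the central limit theorem, $a\ge1/2$ for small $\gamma$, which proves (a). Since $D_*\le2/\gamma$, we have $q\ge cD_*$.

\emph{Case 2: $\log(1/\e)>\gamma^{-1/2}$.} Let $\vartheta=1-5\sqrt\gamma\ge1/2$. Let $\Omega=\{0,\dots,L\}$ with $|\omega|=\omega$, where $L$ is sufficiently large in terms of $\gamma$ and $\e$. Let $e_0$ be the unit vector of the summand of length $0$. Let $T_i$ map $y$ to $e_i\otimes y$ on the summands of length less than $L$, and to $0$ on the last one. Then $\sum_iT_iT_i^\top=I-e_0e_0^\top$, and $T_s=\sum_i\hat s_iT_i$ has norm $t=\|\hat s\|\le1$. Define
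\[
A_{i\sigma}=(I+\sigma\sqrt n\,T_i)(I+\sigma\sqrt n\,T_i)^\top+\Big(1+\frac1{2\vartheta}\Big)e_0e_0^\top .
\]
This gives
\[
A(s)=2I+\tfrac12Y,\qquad Y=T_s+T_s^\top+\vartheta^{-1}e_0e_0^\top,
\]
and so $\|A(s)\|\le4$. By interlacing, $\lambda_2(Y)\le2t$. The vector $y=\bigoplus_\omega\vartheta^\omega\hat s^{\otimes\omega}$ has norm at least $1$. It satisfies $Yy=(\vartheta^{-1}+\vartheta t^2)y$, up to an error of norm at most $\vartheta^{L+1}$ in the last summand. Therefore
\[
\lambda_1(Y)-\lambda_2(Y)\ge\frac{(1-\vartheta t)^2}{\vartheta}-\vartheta^{L+1}\ge24\gamma,
\]
which proves (b).

When $t=1$, the vectors $\hat s^{\otimes\omega}$ are orthonormal and span an invariant subspace containing $y$. On it, $Y$ is a non-negative irreducible tridiagonal matrix that does not depend on $n$ or $s$. Its Perron eigenvalue exceeds $2$, so its Perron vector $(a_\omega)$ gives (c). As $L\to\infty$, the error above vanishes while the gap persists, and so $a_\omega\to\sqrt{1-\vartheta^2}\,\vartheta^\omega$.

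Take $q=\lfloor\log(1/\e)/(20\sqrt\gamma)\rfloor\ge cD_*$. Since $\vartheta\ge e^{-10\sqrt\gamma}$, we have $\vartheta^q\ge\sqrt\e$. For large $L$ and small $\e$, it follows that
\[
a\ge a_q\ge\gamma^{1/4}\sqrt\e\ge\sqrt{\e/\log(1/\e)}\ge100\e. \qedhere
\]
\end{proof}

We turn these matrices into a learning problem. Let $\cX$ consist of the triples $x=(l,\omega,\mathbf i)$ with $l\in[r]$, $\omega\in\Omega$ and $\mathbf i\in[n]^{|\omega|}$. These triples index the coordinates of $I_r\otimes A_{i\sigma}$. Under the marginal distribution $\pi$, each $\omega\in\Omega'$ has probability $(1-1/n)a_\omega^2/a^2$, and the remaining mass $1/n$ is spread evenly over $\Omega\setminus\Omega'$. Given $\omega$, the pair $(l,\mathbf i)$ is uniform. Define
\[
K_{i\sigma}(x,x')=\tau\,\frac{[I_r\otimes A_{i\sigma}]_{x,x'}}{\sqrt{\pi(x)\pi(x')}},\qquad
\tau=\frac{\min_x\pi(x)}{5p},
\]
and let $\lambda=6\tau$, $\Lambda=r\lambda$ and $\Delta=\gamma\lambda$. Since $A_{i\sigma}\preceq pA(0)$, we have $K_{i\sigma}(x,x)\le1$. Both $|\cX|$ and $1/\lambda$ are polynomially bounded in $n$. We allow any polynomially bounded $u\ge p^3/\lambda^2$.

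In the orthonormal basis $1_x/\sqrt{\pi(x)}$ of $L_2(\pi)$, the integral operator of $K_{\mu(s)}$ has the matrix $\tau I_r\otimes A(s)$. For $s\in\{\pm1\}^n$, let $h_s$ be the function with coordinates $\sqrt{\tau\lambda_*/r}\,(v_s,\dots,v_s)$ in this basis. Write $\chi_s(x)=s_{i_1}\cdots s_{i_{|\omega|}}$, and let $\cG$ be the set of points with $\omega\in\Omega'$ and distinct indices. Then $\pi(\cG)=1-o(1)$, $\|h_s\|_{L_2(\pi)}\le\sqrt\lambda$, and
\begin{equation}
\label{eq:rho}
h_s=\rho\chi_s\ \text{ on }\cG,\qquad\text{where }\ \rho=a\sqrt{\frac{\tau\lambda_*}{1-1/n}}\ge70\,\e\sqrt\lambda .
\end{equation}
We use this $\rho$ as the margin.

\begin{lemma}
\label{lem:sample}
With probability $1-o(1)$ over $U$, condition \eqref{eq:gap} holds, and $\max_{s\in\{\pm1\}^n}\inf_{h\in H}\|h-h_s\|_{L_2(\pi)}=o(\sqrt\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:conc} with $\delta=p^{-1/2}$, we may assume that $\|C_\cD-C_U\|\le\lambda p^{-1/4}$. For $\mu=\mu(s)$, the operator $M_\mu C_\cD M_\mu$ has the non-zero spectrum of $\tau I_r\otimes A(s)$. Its norm is thus at most $5\lambda/6$, and its $r$th gap is at least $2\Delta$. Weyl's inequality gives \eqref{eq:gap} for large $n$.

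For $s\in\{\pm1\}^n$, we have $h_s=\langle w,M_\mu\Phi(\cdot)\rangle$ for a unit eigenvector $w$ of $M_\mu C_\cD M_\mu$ with eigenvalue $\tau\lambda_*$. Hence $\|M_\mu C_UM_\mu w-\tau\lambda_*w\|\le\lambda p^{-1/4}$. On the kernel of $\Pi_\mu$, the spectrum of $M_\mu C_UM_\mu$ lies below $\tau\lambda_*-\Delta$. It follows that $\|w-\Pi_\mu w\|\le p^{-1/4}/\gamma$, and the hypothesis defined by $w$ and $\mu$ is within $\sqrt\lambda\,p^{-1/4}/\gamma$ of $h_s$.
\end{proof}

The first lower bound requires no assumption.

\begin{theorem}
\label{thm:widthlower}
Let $r\ge1$, $\gamma\le\gamma_0$ and $\e\le\e_0$. With probability $1-o(1)$, every linear space $\cF$ of functions that is within $\e\sqrt\lambda$ of each $h\in H$ in $L_2(\pi)$ has dimension $p^{\Omega(D_*)}$. For large $n$, the same bound holds for every subspace that is within $\e$ of all the eigenvectors $v_s$.
\end{theorem}

\begin{proof}
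Let $\xi_s=1_\cG\chi_s/\sqrt{\pi(\cG)}$, a unit vector. By \eqref{eq:rho} and Lemma~\ref{lem:sample}, each $\xi_s$ is within $1/70+o(1)\le1/2$ of the space $1_\cG\cF$. Its projection onto that space thus has squared norm at least $3/4$. Averaging over uniform $s\in\{\pm1\}^n$ gives
\[
3/4\le\dim\cF\cdot\big\|\E_s[\xi_s\otimes\xi_s]\big\| .
\]
For $I\subseteq[n]$, let $\cG_I$ consist of the points of $\cG$ whose set of indices is $I$. Distinct monomials in $s$ are uncorrelated, so $\E_s[\xi_s\otimes\xi_s]=\sum_I1_{\cG_I}\otimes1_{\cG_I}/\pi(\cG)$. The norm of this operator is $\max_I\pi(\cG_I)/\pi(\cG)$. Only the sets with $q/2\le|I|\le q$ occur, and sets of equal size have equal mass. Hence $\dim\cF\ge\frac34\binom n{\lceil q/2\rceil}$ for $n\ge2q$.

For the second claim, apply the same argument to the functions $h_s$ themselves, which are scaled isometric images of the vectors $v_s$.
\end{proof}

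The second lower bound uses the following problem. A \emph{noisy XOR equation} of arity $q$ consists of $q$ uniformly random distinct indices $i_1,\dots,i_q\in[n]$ and a sign $y$. In the planted case, $y$ is $s_{i_1}\cdots s_{i_q}$ flipped with probability $1/4$, for one uniform secret $s\in\{\pm1\}^n$ shared by all the equations. In the null case, $y$ is uniform.

\paragraph{Assumption 1. Hardness of noisy XOR}
There is $c_0>0$ such that, for every sufficiently large constant $q$, no randomized polynomial-time algorithm given $n^{c_0q}$ independent equations distinguishes the two cases with advantage $1/2$ for all large $n$.

\medskip
Assumptions of this kind go back to \citet{feige2002} and \citet{alekhnovich2003}. The usual conjecture is that every $c_0<1/2$ works, and it is supported by sum-of-squares lower bounds \citep{kothari2017}. \citet{bresler2026} give a recent account, together with general reductions between arities. We need only an elementary reduction of that kind.

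\begin{theorem}
\label{thm:hard}
Under Assumption~1, there are constants $\gamma_1,c_3>0$ such that the following holds for all $r\ge1$, $\gamma\le\gamma_1$ and $\e\le\e_0$. For the kernels and the marginal defined above, no polynomial-time learner with $m\le p^{c_3D_*}$ labels is $\e$-accurate for all label distributions and all large $n$. This remains true if the learner knows $\pi$.
\end{theorem}

\begin{proof}
Choose $\gamma_1\le\gamma_0$ so small that Assumption~1 applies to $q$ and $\sqrt q<c_0q/2$. Let $c_3=cc_0/2$, so that $m\le p^{c_0q/2}$. Suppose that such a learner exists.

For $s\in\{\pm1\}^n$, let $\cD_s$ label a point of $\cG$ by $\chi_s(x)$ flipped with probability $1/4$, and any other point by a uniform sign. By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
R(h_s)\le\rho/2+\E\big[(\rho+|h_s|)1_{\cX\setminus\cG}\big]=\rho/2+o(\sqrt\lambda).
\]
By Lemma~\ref{lem:sample}, with probability at least $2/3-o(1)$ the learner's output satisfies
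\[
R(\widehat f\,)\le\rho/2+\e\sqrt\lambda+o(\sqrt\lambda)\le0.6\rho .
\]
Let $\bar f$ be $\widehat f/\rho$ clipped to $[-1,1]$. Since $1-y\bar f\le(1-y\widehat f/\rho)_+$, we then have $\E_{\cD_s}[y\bar f(x)]\ge0.4$.

Now suppose that we are given equations of arity $q$ on $n+q$ variables. For each guess $b\in\{\pm1\}^q$ of the last $q$ secret bits, we generate examples as follows. Draw $x=(l,\omega,\mathbf i)$ from $\pi$. If $x\notin\cG$, give it a uniform label. Otherwise let $j=q-|\omega|\le\sqrt q$. Read new equations until one has its last $j$ indices equal to $n+1,\dots,n+j$ and its first $|\omega|$ indices in $[n]$. Replace $\mathbf i$ by these first indices, and use the label $y\,b_1\cdots b_j$.

In the planted case with the correct guess, this yields independent examples from $\cD_s$, where $s$ consists of the first $n$ secret bits. In the null case, the labels are independent uniform signs for every guess. The probabilities $\pi(x)$ and the kernel values can be computed to any precision in polynomial time, so rounding affects what follows only by $o(1)$.

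For each guess, draw $U$ from $\pi$, run the learner on $m$ examples, and average $y\bar f(x)$ over $n$ further examples. Accept if some guess gives an average of at least $0.2$. By Hoeffding's inequality, we accept with probability at least $2/3-o(1)$ in the planted case, and $o(1)$ in the null case.

For large $n$, each equation that is read is usable with probability at least $n^{-\sqrt q}/2$. The expected number read is thus at most $2^{q+1}(m+n)n^{\sqrt q}=o(n^{c_0q})$, and the supply runs out with probability $o(1)$. This contradicts Assumption~1.
\end{proof}

In Theorem~\ref{thm:learn} we have $r\le\kappa\le p^\kappa$, and in Theorem~\ref{thm:hard} the choice $r=1$ gives $\kappa=1/\gamma$. The two theorems therefore match.

\begin{corollary}
\label{cor:main}
Fix a sufficiently large $\kappa$ and a sufficiently small $\e$, and let $p\to\infty$. Under Assumption~1, the number of labels needed by an $\e$-accurate polynomial-time learner, in the worst case over the problems with $\Lambda/\Delta\le\kappa$ and $u\ge6p^2/\lambda^2$, is
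\[
p^{\Theta\left(\kappa+\sqrt\kappa\,\log(1/\e)\right)},
\]
where the lower bound holds for infinitely many $p$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The Ky Fan norm and the eigengap were introduced into this problem to control overfitting. Our results show that their ratio mainly measures the cost of efficient computation. For fixed $r$, it enters Proposition~\ref{prop:net} through a logarithm, and Corollary~\ref{cor:main} as an exponent.

The results also compare single-stage and two-stage training. The learner of Theorem~\ref{thm:learn} has two stages, since it builds its features without looking at a label. By Theorem~\ref{thm:hard}, no efficient single-stage method improves on it in the worst case by more than a constant factor in the exponent.

The cube \eqref{eq:cube} satisfies the three constraints used by \citet{mohri2015}: it obeys the Ky Fan bound, $\|\mu\|_1\le1$, and $\sum_k1/\mu_k\le2p^2$. Competing with a larger set of mixtures is only harder. Under Assumption~1, no efficient algorithm for coupled KPCA over such a constraint set, and so no efficiently solvable relaxation, can guarantee an excess risk of $\sqrt{\Lambda/m}$ times a fixed polynomial in $p$, $\kappa$ and $\log(mu/\Lambda)$.

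This difficulty comes from the covariances between different kernels. In the block-diagonal model, all the operators share one finite set of eigenvectors for their non-zero eigenvalues. With a gap on a convex set, the top-$r$ projection is then continuous and takes finitely many values, so it is constant. All the hypotheses lie in one space of dimension $r$, and the labels have no influence on the projection.

Some questions remain. For a prescribed rank $r$ and relative gap $\gamma$, our upper and lower exponents differ by a factor of order at most $\sqrt{\log2r}$. The lower bounds concern the worst case, with $\lambda$ polynomially small in $p$, and particular kernels or sets $\cM$ may be easier. Finally, our learner predicts as well as the best coupled hypothesis, but it does not return a weight vector $\mu$.

\section{Algorithm}
\label{sec:algorithm}

The learner of Theorem~\ref{thm:learn} can be written with kernel evaluations alone.

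\begin{enumerate}
\item Compute the top $r$ eigenvectors of $\bK_{\mu_0}$. Apply \eqref{eq:krylov} for $j=O(D(\e))$ rounds, stopping early if the space no longer grows. Let $v_1,\dots,v_d$ be an orthonormal basis of $V_j$.
\item For $k\in[p]$ and $l\in[d]$, define the feature
\[
\phi_{k,l}(x)=\frac1{\sqrt u}\sum_{i=1}^u[v_l]_i\,K_k(x'_i,x),
\]
which is the function associated with $Z_kv_l$. The Gram matrix of these vectors for the norm $\|\cdot\|_*$ is
\[
\Sigma_{(k,l),(k',l')}=v_l^\top\bK_k\bK_{k'}v_{l'}+\lambda\,1_{k=k'}\,v_l^\top\bK_kv_{l'} .
\]
Let $\widetilde\phi(x)=(\Sigma^+)^{1/2}\phi(x)$, where $\Sigma^+$ is the pseudo-inverse.
\item Starting from $\beta=0$, make one pass of projected stochastic subgradient descent over $S$ for the convex problem
\[
\min_{\|\beta\|^2\le2\lambda}\ \E\big[(\rho-y\,\beta^\top\widetilde\phi(x))_+\big],
\]
with step size $\sqrt{2\lambda/(m\operatorname{rank}\Sigma)}$. Return the predictor given by the average iterate.
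\end{enumerate}

There are at most $u$ basis vectors, and each is multiplied once by each kernel matrix. After one eigendecomposition, the first step therefore takes $O(pu^3)$ arithmetic operations. The other steps involve a matrix of order at most $pu$. The total cost is a polynomial in $p$, $u$ and $m$ whose degree does not depend on $r$, $\gamma$ or $\e$.

Exact eigenvectors are not needed. If $V_0$ is any $r$-dimensional space with $d_0(\mu_0)\le e^{-j-2}$, then the induction in Theorem~\ref{thm:width} still starts, and $\Psi(0)\le2r$ in Lemma~\ref{lem:tail}. Also, the algorithm uses $\cM$ only through $\mu_0$, and its analysis uses only segments that start at $\mu_0$. Its output thus competes at once with every mixture that is joined to $\mu_0$ by a segment on which \eqref{eq:gap} holds.

\section{Conclusion}

We gave a polynomial-time algorithm that competes with the globally best hypothesis of coupled KPCA under an eigengap condition. The exponent of its label complexity is of the order of the Ky Fan norm divided by the gap. This order is optimal for subspace approximation, and it is optimal for all efficient learners if noisy XOR is hard.

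\appendix

\section{Proofs of Lemmas~\ref{lem:cheb} and~\ref{lem:path}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
Write $A=\bK_\mu$ and $P=P_\mu$. Let $b=\lambda_r(A)/(1+\gamma)$, so that $b\ge\lambda_r(A)-\gamma\lambda\ge\lambda_{r+1}(A)$. Let $f(x)=\mathsf T_\ell(2x/b-1)$, where $\mathsf T_\ell$ is the Chebyshev polynomial of degree $\ell$. Then $|f|\le1$ on $[0,b]$, while on $[\lambda_r(A),\infty)$
\[
f\ge\mathsf T_\ell(1+2\gamma)\ge\tfrac12(1+2\sqrt\gamma)^\ell\ge\tfrac12e^{\ell\sqrt\gamma}.
\]
Given a unit vector $v\in\ran P$, choose $v'\in\ran P$ with $f(A)v'=v$. Then $\|v'\|\le2e^{-\ell\sqrt\gamma}$.

The hypothesis gives $PE_jP\succeq\frac34P$. Let $y=E_j(PE_jP)^{-1}v'\in V_j$, with the inverse taken on $\ran P$. Then $Py=v'$ and $\|y\|^2=\langle v',(PE_jP)^{-1}v'\rangle\le\frac43\|v'\|^2$. Thus $y-v'$ lies in the kernel of $P$ and has norm at most $\|v'\|$. The vector $f(A)y$ belongs to $V_{j+\ell}$, and
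\[
\|f(A)y-v\|=\|f(A)(y-v')\|\le\|v'\|\le2e^{-\ell\sqrt\gamma}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $B=\bK_\mu-\bK_{\mu'}$ and $A_t=\bK_{\mu'}+tB$. The gap makes $P_t$ smooth. Use block notation for the decomposition $\ran P_t\oplus\ker P_t$. Differentiating $P_t^2=P_t$ shows that $\dot P_t$ has only two non-zero blocks, $X=(I-P_t)\dot P_tP_t$ and its transpose, so $\|\dot P_t\|=\|X\|$. Differentiating $A_tP_t=P_tA_t$ gives
\[
XA_{11}-A_{22}X=B_{21},\qquad\text{that is,}\qquad
X=\int_0^\infty e^{xA_{22}}B_{21}e^{-xA_{11}}\,dx .
\]
Hence $\|X\|\le\|B\|/\Delta$. Also $\|B\|\le\lambda$, because both endpoints lie between $0$ and $\lambda I$.

In an eigenbasis of $A_t$, the same equation gives
\[
\frac d{dt}\tr(P_tB)=2\sum_{i\le r<j}(\lambda_i-\lambda_j)X_{ji}^2\ge2\Delta\|\dot P_t\|^2 .
\]
Both $\tr(P_t\bK_\mu)$ and $\tr(P_t\bK_{\mu'})$ lie in $[0,\Lambda]$, so $|\tr(P_tB)|\le\Lambda$. Integrating gives $\int_0^1\|\dot P_t\|^2dt\le\kappa$, and the Cauchy--Schwarz inequality completes the proof.
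\end{proof}

\section{Proof of Proposition~\ref{prop:net}}
\label{app:net}

\begin{proof}
By \eqref{eq:conc}, $\|C_\cD-C_U\|\le\e^2\lambda/100$ with probability at least $5/6$. Assume this and \eqref{eq:gap}. The matrices $\bK_\mu$, $\mu\in\cM$, lie in a ball of radius $\lambda$ of a normed space of dimension at most $p$. By Lemma~\ref{lem:path}, $P_\mu$ is a $(1/\Delta)$-Lipschitz function of $\bK_\mu$. For $h\in H$, the vector $u^{-1/2}(h(x'_i))_{i\le u}$ lies in the ball of radius $\sqrt\lambda$ of some $\ran P_\mu$. The usual volume bound thus gives a net $H_0\subseteq H$ of radius $\e\sqrt\lambda/4$ in $L_2(U)$ with
\[
\log|H_0|=O\Big((p+r)\log\frac2{\gamma\e}\Big).
\]
Each hypothesis is represented by a vector of norm at most $1$ in $\Hset$. Therefore
\[
\|h-h'\|_{L_2(\cD)}^2\le\|h-h'\|_{L_2(U)}^2+4\|C_\cD-C_U\|,
\]
and $H_0$ is a net of radius $\e\sqrt\lambda/2$ in $L_2(\cD)$.

For $h\in H_0$, the difference between the loss of $h$ and the loss of the zero function has variance at most $\E[h^2]\le2\lambda$. The median-of-means estimator estimates a mean with variance $\sigma^2$ to within $O(\sigma\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$, provided that $m$ is at least a constant multiple of $\log(1/\delta)$ \citep{lugosi2019}. With $\delta=1/(6|H_0|)$ and the stated $m$, all the quantities $R(h)-R(0)$, $h\in H_0$, are estimated to within $\e\sqrt\lambda/4$ with probability at least $5/6$. The learner returns the element of $H_0$ with the smallest estimate.
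\end{proof}

\end{document}
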